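# A Short Convergence Proof for Concave Minimization by Branch and Bound and Neighbor Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson and Sayin gave an algorithm for minimizing a concave function over a nonempty compact polyhedron, and proved that it stops after finitely many steps at an optimal extreme point. This note gives a shorter proof under the same hypotheses: the objective is finite and concave on an open convex set containing the initial simplex. The main device is to replace the objective, in the analysis only, by a supporting affine function. The rule that stops the algorithm when its neighbor list is empty then reduces to the optimality test of the simplex method. The proof does not use convex envelopes, connectedness of the graph of the polyhedron, or the theorem that a concave minimum is attained at an extreme point. It also shows that the number of steps after initialization is at most the number of extreme points.

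**Key words.** Concave minimization, branch and bound, neighbor generation, finite convergence, supergradient.

## 1. Introduction

This note simplifies the convergence theory of the algorithm of Benson and Sayin [2] for the problem (P),

$$\min f(x),\quad\text{subject to } x\in X=\{x\in R^n\mid Ax\le b\}.$$

Here $X$ is nonempty and compact, and $f$ is real-valued and concave on an open convex set $Y\supseteq X$. As in [2], the algorithm starts from an $n$-simplex $S^0$ with $X\subseteq S^0\subseteq Y$, and all computations are exact. The main result of [2] (Theorems 3 and 4 there) is that the algorithm terminates finitely and returns an extreme point of $X$ that is globally optimal for (P).

The algorithm descends from those of Soland [14], Horst [4], and Benson [1]; for general background see Horst and Tuy [5]. Other finite branch and bound methods for (P) were later given by Nast [12], Locatelli and Thoai [9], and Meyer [11]. Convergence proofs have also been simplified for related methods. Jaumard and Meyer [6] did so for cone partitioning, and Kuno and Buckland [7] did so for a modification of the simplicial method with $\omega$-subdivision analyzed by Locatelli and Raber [8]. These works concern different algorithms. For the algorithm considered here, we know of no earlier proof other than that of [2].

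That proof has three preparatory parts. It establishes an equivalence between the bounding linear program and the minimization of a convex envelope. It shows, by following paths in the graph of $X$, that an empty neighbor list means that every extreme point has been visited. It then appeals to the existence of an optimal extreme point. Our argument instead compares the incumbent directly with an arbitrary feasible point. As a result:

(i) Convex envelopes play no part, and the required facts about the linear programs follow from one change of coordinates.

(ii) It is unnecessary to show that all extreme points are visited, or to know beforehand that one of them is optimal.

(iii) One identity for the neighbor list serves for both optimality and finiteness.

The tools are classical. Linearization of a concave objective by a supergradient appears in Rockafellar [13, Section 32] and underlies the successive linearization algorithm of Mangasarian [10]. The edge test is that of the simplex method (cf. [15, Chapter 3]). The lower bound argument and the idea of counting extreme points are those of [2]. Our contribution is to use linearization to justify the empty-list stopping rule, and to reorganize the proof around it.

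Section 2 contains two elementary lemmas. Section 3 states the algorithm, proves its convergence, and compares the proof with the original.

## 2. Theoretical Prerequisites

Let $V$ be the set of extreme points of $X$. Two points of $V$ are *adjacent* if they are the endpoints of an edge (a one-dimensional face) of $X$. Write $\Gamma(y)$ for the set of points adjacent to $y\in V$, and put $\Gamma(M)=\bigcup_{y\in M}\Gamma(y)$ for $M\subseteq V$. We allow $X$ to be degenerate or of dimension less than $n$.

We use two textbook facts.

**(F1)** For each $x\in Y$ there is an affine function $\ell$ with $\ell\ge f$ on $Y$ and $\ell(x)=f(x)$ [13, Theorem 23.4].

**(F2)** A point of a polyhedron in $R^n$ is extreme if and only if the constraint rows active at it have rank $n$. In particular, $V$ is finite. A nonempty polyhedron whose constraint matrix has rank $n$ has an extreme point [3, Theorems 2.3 and 2.6].

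Let $S$ be an $n$-simplex with vertices $v^0,\dots,v^n$, and let $y=\sum_i\mu_iv^i\in S$, where $\mu\ge0$ and $\sum_i\mu_i=1$. The *radial subdivision* of $S$ at $y$ consists of the $n$-simplices obtained by substituting $y$ for one vertex $v^i$ with $\mu_i>0$. Their union is $S$. Indeed, given a convex combination $x=\sum_i\lambda_iv^i$, put $t=\min\{\lambda_i/\mu_i\mid\mu_i>0\}$. Then $x=ty+\sum_i(\lambda_i-t\mu_i)v^i$ is a convex combination in which some $v^i$ with $\mu_i>0$ has coefficient zero.

For $S\subseteq Y$, the algorithm solves the linear program $(P_S)$,

$$\min\sum_{i=0}^n f(v^i)\lambda_i,\quad\text{subject to }\sum_{i=0}^n(Av^i)\lambda_i\le b,\quad\sum_{i=0}^n\lambda_i=1.$$

The variables are unrestricted in sign. Let $q(S)$ be the optimal value, and let $x(S)=\sum_i\lambda_i^*v^i$, where $\lambda^*$ is the extreme point optimal solution found. The point $x(S)$ need not lie in $S$.

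**LEMMA 1.** *For every $n$-simplex $S\subseteq Y$, the program $(P_S)$ has an extreme point optimal solution, $x(S)\in V$, and $q(S)\le f(x)$ for all $x\in S\cap X$.*

*Proof.* The map $\lambda\mapsto\sum_i\lambda_iv^i$ is an affine bijection from the hyperplane $\sum_i\lambda_i=1$ onto $R^n$, and the feasible region of $(P_S)$ is the preimage of $X$. That region is therefore a nonempty polytope whose extreme points map to those of $X$. This gives the first two assertions. If $x\in S\cap X$, its preimage $\lambda$ is feasible and nonnegative, so concavity gives $q(S)\le\sum_i\lambda_if(v^i)\le f(x)$. ∎

The second lemma is the optimality test of the simplex method. We include a proof for completeness.

**LEMMA 2.** *Let $\ell$ be affine and let $y\in V$. If $\ell(y)\le\ell(z)$ for all $z\in\Gamma(y)$, then $y$ minimizes $\ell$ over $X$.*

*Proof.* Suppose that $\ell(x)<\ell(y)$ for some $x\in X$. Let $c$ be the gradient of $\ell$, and let $B$ consist of the rows of $A$ active at $y$, so that $B$ has rank $n$. The polyhedron $\{d\mid Bd\le0,\ c^Td=-1\}$ contains a positive multiple of $x-y$, so by (F2) it has an extreme point $d$.

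By (F2) again, the rows of $B$ that vanish at $d$ have rank at least $n-1$. Since $d\ne0$, their kernel is the line spanned by $d$. Imposing equality in those rows therefore defines the face $X\cap\{y+td\mid t\in R\}$ of $X$. This face is bounded, and it contains $y+td$ for small $t>0$ because $Bd\le0$. It is thus an edge joining $y$ to a point $z=y+\tau d$ with $\tau>0$. Then $z\in\Gamma(y)$ and $\ell(z)=\ell(y)-\tau$, a contradiction. ∎

## 3. The Algorithm

### 3.1. ALGORITHM STATEMENT

The algorithm maintains a family $Q$ of simplices with bounds $w(S)$, a set $M$ of marked extreme points, a list $L$, and an incumbent $x^c$. We write $\mathrm{UB}=f(x^c)$, with $\mathrm{UB}=+\infty$ until there is an incumbent. Two operations recur.

- To *offer* $y$ is to set $x^c=y$ if $f(y)<\mathrm{UB}$. If $f(y)=\mathrm{UB}$, either point may be kept.
- To *scan* $y\in V$ is to form $E=\Gamma(y)\setminus M$, offer each point of $E$, and replace $M$ by $M\cup\{y\}$ and $L$ by $(L\cup E)\setminus\{y\}$.

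Scanning is the neighbor generation process. The steps below are numbered as in [2], and all choices are arbitrary.

**Step 0**

*0.1.* Choose an $n$-simplex $S^0$ with $X\subseteq S^0\subseteq Y$. Set $Q=\{S^0\}$ and $M=L=\emptyset$. Offer and scan each vertex of $S^0$ that lies in $X$. (Such a point is extreme in $S^0$, and hence in $X$.)

*0.2.* Solve $(P_{S^0})$. Set $w(S^0)=q(S^0)$ and $\bar x^0=x(S^0)$. Offer and scan $\bar x^0$.

*0.3.* Set $\mathrm{LB}=w(S^0)$. If $\mathrm{LB}=\mathrm{UB}$, stop. Otherwise go to step 1.

**Step $k$, $k\ge1$**

*k.1.* Choose $S\in Q$ containing $\bar x^{k-1}$, and let $T$ be its radial subdivision at that point.

*k.2.* For each $S'\in T$, solve $(P_{S'})$ and set $w(S')=\max\{q(S'),w(S)\}$.

*k.3.* Offer $x(S')$ for each $S'\in T$.

*k.4.* Replace $Q$ by $(Q\setminus\{S\})\cup T$.

*k.5.* Choose $\hat S\in Q$ with the least bound, and set $\mathrm{LB}=w(\hat S)$.

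*k.6.* If $\mathrm{LB}=\mathrm{UB}$, stop.

*k.7.* (i) If $x(\hat S)\notin M$, set $\bar x^k=x(\hat S)$ and go to *k.8*.

(ii) If $L=\emptyset$, stop. Otherwise choose $y\in L$.

(iii) Choose $\bar S\in Q$ containing $y$. If $w(\bar S)\le\mathrm{UB}$, set $\bar x^k=y$ and go to *k.8*.

(iv) Scan $y$ and return to (ii).

*k.8.* Scan $\bar x^k$ and go to step $k+1$.

This differs from the statement in [2] only in bookkeeping. The list VL used there is $M$ together with the vertices of $S^0$, and only points of $V$ are tested for membership in it. The transfer of a point out of $L$ and into VL is spread there over neighboring substeps, which affects no test. The offers in a scan are skipped there when $E\subseteq L$, in which case those points have already been offered. Every run of the algorithm in [2] is therefore a run of the one above.

### 3.2. CONVERGENCE

From the end of step 0.2 onward, the following hold between operations:

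$$\emptyset\ne M\subseteq V\quad\text{and}\quad L=\Gamma(M)\setminus M; \tag{1}$$

$$x^c\in V\quad\text{and}\quad\mathrm{UB}\le f(y)\ \text{ for all } y\in M; \tag{2}$$

$$Q\text{ covers }X,\quad\text{and}\quad w(S)\le f(x)\ \text{ for all } S\in Q,\ x\in S\cap X. \tag{3}$$

To see this, note that every point offered or scanned is a vertex of $S^0$ lying in $X$, a point $x(S)$, or a neighbor of a scanned point. All of these belong to $V$. The identity in (1) holds when $M=L=\emptyset$ and is preserved by every scan, and step 0.2 makes $M$ nonempty. Property (2) holds because each point is offered before it is scanned, and UB never increases. Property (3) follows by induction from Lemma 1, since a subdivided simplex is the union of its pieces. In particular, the simplices required in *k.1* and *k.7*(iii) exist.

**THEOREM 3.** *If the algorithm stops, then $x^c$ is an extreme point of $X$ and a global minimizer of $f$ over $X$.*

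*Proof.* By (2), $x^c\in V$. Fix any $x\in X$. We show that $\mathrm{UB}\le f(x)$ under each stopping rule.

*Case 1.* $\mathrm{LB}=\mathrm{UB}$. Choose $S\in Q$ containing $x$. By (3), $\mathrm{UB}=\mathrm{LB}\le w(S)\le f(x)$.

*Case 2.* $L=\emptyset$. By (F1), choose an affine $\ell\ge f$ with $\ell(x)=f(x)$. Let $y$ minimize $\ell$ over the finite nonempty set $M$. By (1), all neighbors of $y$ lie in $M$, so Lemma 2 shows that $y$ minimizes $\ell$ over $X$. Together with (2), this gives

$$\mathrm{UB}\le f(y)\le\ell(y)\le\ell(x)=f(x).\qquad∎$$

**THEOREM 4.** *The algorithm stops in some step $k\le|V|$, after solving at most $1+(n+1)|V|$ linear programs.*

*Proof.* A point scanned after step 0 either passed the test in *k.7*(i) or was chosen from $L$. By (1), in both cases it was not yet in $M$. Since $M$ is nonempty after step 0 and never shrinks, at most $|V|-1$ such scans occur. Every return to *k.7*(ii), and every passage from a step $k\ge1$ to the next, uses one of them. Hence the algorithm stops no later than step $|V|$. Step 0 solves one linear program, and each later step solves at most $n+1$. ∎

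Theorems 3 and 4 together give the main result of [2] in full.

*Remark.* The algorithm never subdivides a simplex at one of its own vertices, although the proofs do not need this. For $k\ge1$, the point $\bar x^k$ is unmarked when chosen, whereas every vertex of a member of $Q$ that lies in $X$ is marked. If $\bar x^0$ is a vertex of $S^0$, then $\mathrm{LB}=f(\bar x^0)\ge\mathrm{UB}$. Since (3) gives $\mathrm{LB}\le\mathrm{UB}$, the algorithm then stops in step 0.3.

### 3.3. BENEFITS OF THE ARGUMENT

First, Lemma 1 replaces Theorem 1 of [2]. The algorithm never forms a convex envelope, and its analysis need not do so either.

Second, the three sentences of Case 2 above replace Theorem 2 of [2], the connectedness of the graph of $X$ assumed in its proof, and the theorem on optimal extreme points. The inputs used instead are (F1) and Lemma 2. The latter is the usual starting point for proving connectedness, and it is proved here rather than assumed. The existence of an optimal extreme point becomes a consequence of Theorems 3 and 4. The function $\ell$ occurs only in the proof, so the algorithm still needs nothing from $f$ but its values.

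Third, identity (1) merges the two cases of the finiteness proof in [2] into one count. It also makes explicit that a scanned point can never return to $L$, which rules out an endless loop within step *k.7*.
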